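\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=3.0cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}

\title{A Short Proof of the Identifiability Criterion\\ for Binary Data with Non-ignorable Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If dropout depends on an unobserved response, different parameters may give the same distribution to the observed data. For autoregressive models of binary responses, Morikawa and Kano (2014) reduced identifiability to a separate condition at each time, by way of a formula for the observed-data likelihood. We prove the criterion without computing the likelihood. Once ``missing'' is treated as a third outcome, the functions in the criterion are the transition probabilities of the recorded sequence, and one equivalence gives necessity and sufficiency together. No positivity assumption is needed. The proof also shows that the clause about zero probabilities in the original statement must be corrected, and it supplies the correction.
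\end{abstract}

\section{Introduction}

Subjects in a longitudinal study often leave before it ends. In the contraceptive trial of \citet{machin88}, for example, amenorrhea was recorded as present ($1$) or absent ($0$) in four successive periods, and many records look like $0\,1\,{\times}\,{\times}$, where $\times$ marks a missing value. If the decision to leave depends on the first value that goes unrecorded, the dropout mechanism has to be modeled along with the responses, as in \citet{diggle94}. The joint model may then fail to be identifiable.

\citet{ma03} studied this problem for binary responses by means of graphical models. \citet{mk14}, cited below as MK, considered conditional models in which each response depends on the previous $p$ responses. Their main result, Theorem~2.1, states that such a model is identifiable if and only if, at each time $t$, a certain function $f_t$ determines the parameters used at that time. Their argument computes the probability of each dropout pattern, first as a difference of probabilities of remaining in the study and then as a product of the $f_t$ with a correction factor (their Lemma~2.1 and Appendix~B). The remaining step, recovering the $f_t$ from these expressions, is left to the reader. The same authors returned to transition models in \citet{mk18}; our comparisons refer to the 2014 text.

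Here we avoid both the formula and its inversion, by observing that $f_t$ is itself a conditional probability of the observed data. The ingredients are familiar. Missingness is treated as an extra response category of a transition model by \citet{derooij18}, among others. The elementary fact that the law of a sequence determines its transition probabilities appears, for probability trees with positive labels, in \citet[Lemma~1]{duarte20}. Our contribution is to apply these ideas to MK's theorem, zero probabilities included. No result of the cited papers is used in the proofs.

One change of statement is unavoidable. When the true $f_t$ are positive, as they are in every example of MK, our theorem is exactly theirs. When zeros occur, their printed statement can fail in either direction (Appendix~\ref{app}), while ours remains valid.

Throughout, $Y_1,\ldots,Y_T$ are binary responses, and $M_t$ equals $0$ if $Y_t$ is observed and $1$ if not. The first response is always observed, $M_{t-1}=1$ implies $M_t=1$, and we set $M_0=0$. For any sequence we write $y^{(t)}=(y_1,\ldots,y_t)$, with $y^{(0)}$ empty.

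\section{Identification Problem}

We first recall MK's AR($p$) model, $p\geq1$. Each time has its own parameter, $\xi_1=\theta_1$ and $\xi_t=(\theta_t,\tau_t)$ for $t\geq2$. There are no constraints across times, so $\xi=(\xi_1,\ldots,\xi_T)$ ranges over $\Xi=\Xi_1\times\cdots\times\Xi_T$. The true value $\xi^*$ is an interior point of $\Xi$, and a star denotes evaluation at $\xi^*$.

Let $W_t=(Y_{\max(1,t-p)},\ldots,Y_{t-1})$ be the recent history at time $t$, and let $w_t$ be the corresponding part of $y^{(t-1)}$. For $t\geq2$ the model specifies functions $k_t$ and $r_t$ such that, whenever the conditioning events have positive probability,
\begin{align}
P_\xi(Y_t=y_t\mid M_{t-1}=0,\,y^{(t-1)})&=P_\xi(Y_t=y_t\mid y^{(t-1)})=k_t(y_t\mid w_t;\theta_t),\label{k}\\
P_\xi(M_t=0\mid M_{t-1}=0,\,y^{(t)})&=r_t(y_{t-1},y_t;\xi_t).\label{r}
\end{align}
The first equality in \eqref{k} is the usual assumption that dropout does not depend on later responses. MK use this same conditional independence in their Appendix~B, in the form $P(M_{t-1}=0\mid y^{(t)})=P(M_{t-1}=0\mid y^{(t-1)})$. Their criterion concerns the functions
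\[
f_t(w_t,y_t;\xi_t):=k_t(y_t\mid w_t;\theta_t)\,r_t(y_{t-1},y_t;\xi_t),\qquad t\geq2,
\]
and the initial distribution. To treat all times alike, we write the latter as $f_1(w_1,y_1;\xi_1):=P(Y_1=y_1;\theta_1)$, with $w_1$ empty.

\begin{example}\label{logistic}
{\bf Logistic AR($p$) model.}
Let $P(Y_1=1)=\theta_1$. For $t\geq2$, split $w_t$ into $u=y_{t-1}$ and the vector $v$ of its other entries, and put
\[
\operatorname{logit}k_t(1\mid u,v)=\alpha_t+\beta_tu+\gamma_t'v,\qquad
r_t(u,y)=\frac{1}{1+\exp(\tau_{t0}+\tau_{t1}u+\tau_{t2}y)}.
\]
If $p=1$ or $t=2$, then $v$ is empty and we regard $\gamma_t$ as zero.
\end{example}

The following is MK's definition of identifiability, their condition (2.6).

\begin{definition}
Let $g_t(y^{(t)};\xi)$ be the probability that exactly $t$ responses are observed and that they equal $y^{(t)}$. The model is \emph{identifiable} if, for $\xi\in\Xi$,
\begin{equation}\label{id}
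\bigl[\,g_t(y^{(t)};\xi)=g_t^*(y^{(t)})\ \text{ or }\ g_t^*(y^{(t)})=0\,\bigr]\ \text{ for all } t,\,y^{(t)}
\quad\Longrightarrow\quad\xi=\xi^*.
\end{equation}
\end{definition}

MK's Theorem~2.1 asserts that \eqref{id} holds if and only if, for every $t=1,\ldots,T$,
\begin{equation}\label{mk}
\bigl[\,f_t(w,y;\xi_t)=f_t^*(w,y)\ \text{ or }\ f_t^*(w,y)=0\,\bigr]\ \text{ for all } w,\,y
\quad\Longrightarrow\quad\xi_t=\xi_t^*.
\end{equation}
This condition discards the equations in which $f_t^*$ vanishes. The ones that should be discarded are those whose history is never observed. Call $w$ \emph{reachable} at time $t$ if $P_{\xi^*}(M_{t-1}=0,\,W_t=w)>0$, and set
\[
A_t:=\{\xi_t\in\Xi_t:\ f_t(w,y;\xi_t)=f_t^*(w,y)\ \text{ for all reachable } w \text{ and } y=0,1\}.
\]

\begin{lemma}\label{lem}
A parameter $\xi$ satisfies the premise of \eqref{id} if and only if $\xi_t\in A_t$ for every $t$.
\end{lemma}

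\begin{proof}
Let $Z_t$ be the symbol recorded at time $t$, that is, $Z_t=Y_t$ if $M_t=0$ and $Z_t=\times$ otherwise. The $g_t$ are the point probabilities of $Z^{(T)}$. Agreement on the true support accounts for all the mass, so the premise of \eqref{id} says that $Z^{(T)}$ has its true law under $\xi$.

If $Z^{(t-1)}$ contains $\times$, then $Z_t=\times$ whatever the parameter. Otherwise, multiplying \eqref{k} by \eqref{r} (or by definition, if $t=1$),
\begin{equation}\label{transition}
P_\xi(Z_t=y\mid Z^{(t-1)}=y^{(t-1)})=f_t(w_t,y;\xi_t),\qquad y=0,1,
\end{equation}
and $\times$ takes the remaining probability. Two laws of the pair $(Z^{(t-1)},Z_t)$ are equal exactly when the laws of $Z^{(t-1)}$ are equal and the conditional laws of $Z_t$ are equal at each value of $Z^{(t-1)}$ of positive probability. Hence, under $\xi$,
\[
Z^{(t)}\text{ has its true law}
\quad\Longleftrightarrow\quad
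Z^{(t-1)}\text{ has its true law and }\xi_t\in A_t .
\]
Apply this for $t=T,\ldots,1$. Since $Z^{(0)}$ is empty, the lemma follows.
\end{proof}

\begin{theorem}\label{main}
An AR($p$) model is identifiable if and only if, for every $t=1,\ldots,T$,
\begin{equation}\label{local}
f_t(w,y;\xi_t)=f_t^*(w,y)\ \text{ for all reachable } w \text{ and } y=0,1
\quad\Longrightarrow\quad\xi_t=\xi_t^*.
\end{equation}
If $f_1^*,\ldots,f_T^*$ are positive, then \eqref{local} is the same condition as \eqref{mk}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}, identifiability means $A_1\times\cdots\times A_T=\{\xi^*\}$. This holds if and only if $A_t=\{\xi_t^*\}$ for every $t$, which is \eqref{local}. If the $f_t^*$ are positive, every $w$ is reachable by \eqref{transition}, and the alternative $f_t^*(w,y)=0$ in \eqref{mk} never occurs.
\end{proof}

This completes the proof of the criterion. The rest of the section gives consequences.

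\subsection{The Original Condition in the Presence of Zeros}

Each direction of MK's statement holds under a weaker hypothesis than positivity.

\begin{proposition}\label{zeros}
\textup{(a)} Suppose that, for $t\geq2$, $f_t^*(w,y)>0$ only if $w$ is reachable. If \eqref{mk} holds for every $t$, the model is identifiable.

\textup{(b)} Suppose that, for $t\geq2$ and reachable $w$, $f_t^*(w,y)=0$ only if $f_t(w,y;\xi_t)=0$ for all $\xi_t\in\Xi_t$. If the model is identifiable, \eqref{mk} holds for every $t$.
\end{proposition}

\begin{proof}
Let $B_t$ be the set of $\xi_t$ satisfying the premise of \eqref{mk}. Both $A_t$ and $B_t$ contain $\xi_t^*$, and $A_1=B_1$ because $f_1$ sums to one. For $t\geq2$, the hypothesis of (a) gives $A_t\subseteq B_t$, and that of (b) gives $B_t\subseteq A_t$. Now apply Theorem~\ref{main}.
\end{proof}

Appendix~\ref{app} shows that neither hypothesis can be omitted.

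\subsection{Identifiability of Logistic AR($p$) Models}

MK treat $p=1$ and $p=2$ in their Propositions~2.1 and~2.2, by elimination in systems of four and eight equations. A short argument covers all $p$. Its first half is the nonresponse instrument argument \citep{dhault10,wang14}, with $v$ as the instrument. Its second half varies the non-ignorability coefficient, as in the sensitivity analysis of \citet{scharfstein99}.

\begin{proposition}\label{logprop}
In the logistic AR($p$) model, \eqref{local} holds at a time $t\geq2$ if and only if $\gamma_t^*\neq0$.
\end{proposition}

\begin{proof}
All the $f_t^*$ are positive, so every history is reachable. We drop the index $t$.

Suppose that $\gamma^*\neq0$ and $kr=k^*r^*$. Put $\rho=r^*/r$. Summing $k=k^*\rho$ over $y$ gives
\[
1=\rho(u,0)+k^*(1\mid u,v)\{\rho(u,1)-\rho(u,0)\}.
\]
For each $u$, the factor $k^*(1\mid u,v)$ is not constant in $v$, so $\rho(u,1)=\rho(u,0)=1$. Thus $r=r^*$ and $k=k^*$, and taking logits shows that all coefficients agree.

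Suppose that $\gamma^*=0$, so that $f^*$ depends only on $(u,y)$. Keep $\gamma=0$, choose any $\tau_2$, and define $\tau_0,\tau_1$ by
\[
\exp(\tau_0+\tau_1u)=\frac{1-f^*(u,0)-f^*(u,1)}{f^*(u,0)+e^{\tau_2}f^*(u,1)},\qquad u=0,1.
\]
The numerator is positive because $r^*<1$. The equation is equivalent to $\sum_yf^*(u,y)/r(u,y)=1$. Hence $k:=f^*/r$ is a positive conditional probability function, its logits at $u=0,1$ define $\alpha$ and $\beta$, and $kr=f^*$. The resulting parameter is continuous in $\tau_2$ and equals the true one at $\tau_2=\tau_2^*$. The true value is interior, so any $\tau_2\neq\tau_2^*$ close enough to $\tau_2^*$ gives an admissible parameter violating \eqref{local}.
\end{proof}

In particular, the condition fails at every $t\geq2$ when $p=1$, and at $t=2$ for every $p$.

\subsection{Examples of Identifiable Models}

Let $X$ be an always observed binary covariate whose law does not involve $\xi$, with $0<P(X=1)<1$. Assume the model of Example~\ref{logistic} conditionally on $X$, with $x$ appended to $v$, so that $\gamma_t$ now includes a coefficient for $x$. The proofs above apply once $X$ is placed at the start of every $Z^{(t)}$ and every $W_t$; in particular, $Z^{(0)}=X$ always has its true law. Condition \eqref{local} is immediate at $t=1$. Therefore this model is identifiable if and only if $\gamma_t^*\neq0$ for every $t\geq2$. This proves the identifiability stated in Section~2.3 of MK for the AR(1) and AR(2) models with a covariate, and gives the exact exceptions.

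\section{Conclusions and Discussion}

The functions $f_t$ are the transition probabilities of the recorded sequence. Consequently, the parameters that the data cannot distinguish from $\xi^*$ form the product $A_1\times\cdots\times A_T$, and the criterion says that a product is a single point exactly when each factor is. The proof of Theorem~\ref{main} uses neither the interiority of $\xi^*$ nor any regularity of the parametrization, and it applies equally to responses with finitely many values.

The product form of $\Xi$ is used only in passing from the lemma to the theorem. If constraints across times make $\Xi$ a proper subset of $\Xi_1\times\cdots\times\Xi_T$, Lemma~\ref{lem} shows that the model is identifiable if and only if $\Xi\cap(A_1\times\cdots\times A_T)=\{\xi^*\}$. In general this can no longer be checked separately at each time. The same limitation applies to marginal models, where one parameter may enter several transitions.

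\appendix
\section{Counterexamples with Zero Probabilities}\label{app}

In both examples $p=1$, $P(Y_1=1)=\theta_1\in[0,1]$ and $\theta_1^*=1/2$, so \eqref{mk} and \eqref{local} hold at $t=1$. The parameter spaces are compact and the true values are interior.

\begin{example}
{\bf Condition \eqref{mk} is not sufficient.}
Let $T=3$, $r_2=r_3=1/2$, and
\[
k_2(1\mid y_1)=\theta_2^2,\qquad k_3(1\mid0)=1/2,\qquad k_3(1\mid1)=\theta_3,
\]
where $\theta_2\in[-1,1]$, $\theta_3\in[0,1]$, $\theta_2^*=0$ and $\theta_3^*=1/2$. The values $f_2(y_1,0)=(1-\theta_2^2)/2$ and $f_3(1,1)=\theta_3/2$ are positive at $\xi^*$, and equating them to their true values forces $\theta_2=0$ and $\theta_3=1/2$. So \eqref{mk} holds for every $t$. But $y_2=1$ is not reachable at time $3$. Hence $A_3=[0,1]$, and the model is not identifiable.
\end{example}

\begin{example}
{\bf Condition \eqref{mk} is not necessary.}
Let $T=2$, $k_2=1/2$, and
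\[
r_2(y_1,0)=1/2,\qquad r_2(y_1,1)=\tau^2,
\]
where $\tau\in[-1,1]$ and $\tau^*=0$. Then $f_2(y_1,0)=1/4$ for all $\tau$, and $f_2^*(y_1,1)=0$. Every $\tau$ therefore satisfies the premise of \eqref{mk}, and \eqref{mk} fails at $t=2$. But the observable probability $P(M_2=0)=1/4+\tau^2/2$ takes its true value only at $\tau=0$, so the model is identifiable.
\end{example}

\end{document}
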